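# A Short Proof of the Constant-Factor Approximation for Undirected Arc Orienteering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavalas, Konstantopoulos, Mastakas, Pantziou and Vathis proved that the Arc Orienteering Problem (AOP) in undirected graphs has a $(6+\epsilon+o(1))$-approximation algorithm with running time $n^{O(1/\epsilon^2)}$. They reduce the problem to unweighted node orienteering and call a known algorithm for the latter. We give a shorter reduction, in the same setting of simple graphs with non-negative travel times and profits. Every edge is cut into pieces of equal length. The partly traversed edges then form a fractional knapsack solution, which one greedy pass rounds. With the same subroutine and running time bound, this gives the ratio $4+\epsilon+o(1)$. An optional enumeration step lowers the ratio to $3+\epsilon$, and to $2+\epsilon$ when all profits equal one.

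**Keywords:** Arc Orienteering Problem, Orienteering Problem, Approximation Algorithms, Fractional Knapsack.

## 1 Introduction

In the Arc Orienteering Problem (AOP) of Souffriau et al. [10], every link of a network has a travel time and a profit. A traveler must get from a node $s$ to a node $l$ within time $B$, and earns the profit of each link used, once per link. The model comes from the planning of cycle trips, where the attraction lies in the roads themselves. Placing the profits on the nodes gives the classical Orienteering Problem (OP), and allowing both kinds gives the Mixed Orienteering Problem (MOP) [11]. We write UOP and UAOP for the OP and the AOP with unit profits.

The main theorem of Gavalas et al. [6, Theorem 7] is a $(6+\epsilon+o(1))$-approximation for the AOP in undirected graphs on $n$ nodes, in time $n^{O(1/\epsilon^2)}$. They represent the profit of an edge by a proportional number of new nodes and apply a UOP algorithm. The difficulty is that the resulting walk may enter an edge, visit these nodes and turn back. In [6] all the new nodes lie at the midpoint of the edge, so such an excursion earns the whole profit at half the price of a round trip. Deciding which excursions to complete takes a four-case analysis of a maximal affordable set and its complement, and loses a factor of 3. A separate lemma, which guesses the best edge of an optimal walk, first makes the profits small integers.

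We space the new nodes *evenly* along the edge. An excursion that earns a fraction $x$ of the profit then pays at least the fraction $x$ of the price of a round trip. Hence the excursions form a fractional knapsack solution, and rounding it loses the profit of at most one edge. The four cases, the guessing and the separate scaling lemma are no longer needed. For simple undirected graphs with non-negative travel times and profits, and for $0<\epsilon\le 1$, we obtain:

- A $(2+\frac1n)\rho$-approximation for the AOP from one call to any $\rho$-approximation algorithm for the UOP.
  - With the algorithm of Chekuri et al. [4], which is the one used in [6], the ratio is $4+\epsilon+o(1)$ and the time is $n^{O(1/\epsilon^2)}$. This implies the theorem of [6].
  - The earlier algorithm of Bansal et al. [2] already gives the ratio $6+o(1)$, in a polynomial time that involves no $\epsilon$.
- With an added enumeration step, the ratios $3+\epsilon$ for the AOP and the MOP and $2+\epsilon$ for the UAOP, in time $n^{O(1/\epsilon^2)}$.

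The UOP algorithms are the only results we use without proof. Section 2 reviews earlier work and Section 3 fixes the notation. The new proof consists of Lemma 2 and Theorem 3 in Section 4, and the enumeration step follows it. Section 5 derives the corresponding results for directed graphs and for the MOP.

## 2 Related work

Blum et al. [3] gave the first constant ratio for the undirected OP with a fixed starting node. With both endpoints fixed, Bansal et al. [2] obtained the ratio 3, and Chekuri et al. [4] improved it to $2+\epsilon$. For directed graphs, Nagarajan and Ravi [8] obtained $O(\log^2 n/\log\log n)$, and a recent preprint of Zhao and Xiao [12] gives a constant ratio.

Besides the theorem discussed above, Gavalas et al. [6] give the ratio $4+\epsilon$ for the undirected UAOP and $O(\log^2 m/\log\log m)$ for the directed AOP with $m$ arcs, and they reduce the MOP to the AOP. We know of no other proof of their undirected theorem and of no improvement of its ratio. Several of our steps come from their proof: scaling the profits, representing profit by subdivision nodes, completing excursions to round trips, and falling back on a walk through a single edge. What we change is the spacing of the nodes and, as a consequence, the rounding.

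Edge-to-node reductions have also been studied for the prize-collecting rural postman problem, which minimizes length plus uncollected profit. Li et al. [7] show that the natural reduction with one midpoint per edge loses a factor of 2 there. Alimi [1, Theorem C.1] subdivides edges to carry LP-relative guarantees from node penalties to edge penalties with an arbitrarily small loss. That reduction is the closest in spirit to ours, but its problem has no hard budget.

The greedy rule for the fractional knapsack problem is due to Dantzig [5], and comparing the greedy solution with the best single item is folklore. Enumerating a few items of largest profit goes back to Sahni [9].

## 3 The Arc Orienteering Problem

An instance consists of a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges, non-negative rational travel times (lengths) $t_e$ and profits $p_e$, nodes $s$ and $l$ that may coincide, and a budget $B$. The graph is undirected unless we say otherwise. For $S\subseteq E$ we write $t(S)$ and $p(S)$ for the sums over $S$. The length $t(W)$ of a walk $W$ counts every traversal of an edge, whereas its profit $p(W)$ counts each traversed edge once.

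A walk is *feasible* if it goes from $s$ to $l$ and has length at most $B$. We assume that a feasible walk exists, and denote by $\mathrm{OPT}$ the largest profit of one. A $\rho$-approximation algorithm returns a feasible walk of profit at least $\mathrm{OPT}/\rho$. Throughout, $0<\epsilon\le1$, and running times omit a factor polynomial in the encoding length of the input.

If $d$ denotes distance in $G$, a shortest $s$–$l$ walk through $e=\{u,v\}$ has length
$$t_e+\min\{d(s,u)+d(v,l),\ d(s,v)+d(u,l)\}.$$
We delete the edges for which this exceeds $B$, which does not change the set of feasible walks. Let $p_{\max}$ be the largest remaining profit, or $0$ if no edge remains. Shortest path computations then give a feasible walk $W_{\max}$ with $p(W_{\max})\ge p_{\max}$.

The UOP asks for a feasible walk that visits as many distinct nodes as possible. We use the following published results.

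**Theorem 1** ([4], [2], [8]). *The UOP with prescribed endpoints, in graphs with $N$ nodes and non-negative lengths, admits*

*(a) a $(2+\epsilon)$-approximation in time $N^{O(1/\epsilon^2)}$ for undirected graphs [4];*

*(b) a polynomial-time $3$-approximation for undirected graphs [2];*

*(c) a polynomial-time $O(\log^2N/\log\log N)$-approximation for directed graphs [8].*

Either (a) or (b) suffices to recover the main theorem of [6]. Part (c) is used only in Section 5.

## 4 Approximation Algorithms for the AOP in Undirected Graphs

We first show that passing from edges to nodes costs little more than the profit of one edge.

**Lemma 2.** *Suppose we are given a $\rho$-approximation algorithm for the undirected UOP. With one call to it on a graph of at most $n^5$ nodes, and polynomial additional time, we can find a feasible walk $W$ in $G$ such that*
$$\mathrm{OPT}\le\rho\Big(p(W)+\big(1+\tfrac1n\big)p_{\max}\Big).$$

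*Proof.* If $p_{\max}=0$, a shortest $s$–$l$ path will do. Otherwise scale the profits so that $p_{\max}=n^3$.

*Subdividing.* Replace each edge $e$ by a path of $q_e=\lceil p_e\rceil+1$ *pieces*, each of length $t_e/q_e$. The new graph $H$ has at most $n+mn^3\le n^5$ nodes. An optimal walk of $G$, followed in $H$, visits $\lceil p_e\rceil$ inner nodes on each of its edges $e$, hence at least $\mathrm{OPT}$ nodes. So the UOP algorithm, run on $H$ with the same $s$, $l$ and $B$, returns a feasible walk $W'$ that visits at least $\mathrm{OPT}/\rho$ nodes.

Let $x_e\in[0,1]$ be the fraction of the pieces of $e$ that $W'$ uses. The number of distinct nodes of a walk exceeds the number of its distinct edges by at most one. Since $q_e\le p_e+2$,
$$\frac{\mathrm{OPT}}{\rho}\ \le\ 1+\sum_{e\in E}q_ex_e\ \le\ 1+2m+\sum_{e\in E}p_ex_e\ \le\ n^2+\sum_{e\in E}p_ex_e. \tag{1}$$

*Removing the excursions.* Cut $W'$ at every visit to a node of $V$. Each part stays in the path of one edge $e$. It is either a *crossing*, which joins the two ends of $e$ and has length at least $t_e$, or an *excursion*, which returns to the end where it began. The crossings, taken in order, form an $s$–$l$ walk $W_0$ in $G$ that visits the same nodes of $V$ as $W'$.

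Let $F$ be the set of edges $e$ with $x_e>0$ that are not on $W_0$. An edge of $F$ is entered only by excursions. Therefore it has an end on $W_0$, and it has an inner node, so $p_e>0$. An excursion is a closed walk in a path, so it traverses each piece that it uses at least twice. Hence
$$t(W_0)+2\sum_{e\in F}t_ex_e\ \le\ t(W')\ \le\ B. \tag{2}$$

*Rounding.* Sort $F$ by non-decreasing $t_e/p_e$, and let $S$ be the longest prefix with $t(W_0)+2t(S)\le B$. For each $e\in S$, insert into $W_0$ a round trip along $e$ from an end that lies on $W_0$. This gives a feasible walk $W$ with $p(W)=p(W_0)+p(S)$. We claim the usual knapsack bound
$$\sum_{e\in F}p_ex_e\ \le\ p(S)+p_{\max}. \tag{3}$$
It is clear if $S=F$. Otherwise let $f$ be the first edge left out, and put $S^+=S\cup\{f\}$. Since $f$ did not fit, we have $t_f>0$, and (2) gives $\sum_{e\in F}t_ex_e<t(S^+)$. For $\lambda=p_f/t_f$, the number $p_e-\lambda t_e$ is non-negative on $S^+$ and non-positive on $F\setminus S^+$. Thus
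$$\sum_{e\in F}p_ex_e=\sum_{e\in F}(p_e-\lambda t_e)x_e+\lambda\sum_{e\in F}t_ex_e\ \le\ \sum_{e\in S^+}(p_e-\lambda t_e)+\lambda\,t(S^+)=p(S^+),$$
which proves (3).

Every edge with $x_e>0$ lies on $W_0$ or in $F$, so (3) yields $\sum_{e\in E}p_ex_e\le p(W)+p_{\max}$. Substituting this in (1), with $n^2=p_{\max}/n$, proves the lemma. $\square$

**Theorem 3.** *One call to a $\rho$-approximation algorithm for the undirected UOP on at most $n^5$ nodes, together with polynomial additional time, gives a $(2+\frac1n)\rho$-approximation for the undirected AOP. In particular, the undirected AOP has a $(4+\epsilon+\frac3n)$-approximation algorithm with running time $n^{O(1/\epsilon^2)}$, and a polynomial-time $(6+\frac3n)$-approximation algorithm.*

*Proof.* Return the more profitable of $W_{\max}$ and the walk $W$ of Lemma 2. Its profit $\mathrm{ALG}$ is at least $p_{\max}$ and at least $p(W)$, so $\mathrm{OPT}\le(2+\frac1n)\rho\,\mathrm{ALG}$. Now take $\rho=2+\epsilon/2$ from Theorem 1(a), or $\rho=3$ from Theorem 1(b). $\square$

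This completes the proof of [6, Theorem 7], with 4 in place of 6. The rest of the paper draws further consequences. The loss in Lemma 2 is additive, so it shrinks if the most profitable edges are treated separately.

**Theorem 4.** *In undirected graphs, the AOP has a $(3+\epsilon)$-approximation algorithm and the UAOP has a $(2+\epsilon)$-approximation algorithm, both with running time $n^{O(1/\epsilon^2)}$.*

*Proof.* Let $\rho=2+\epsilon/2$ and $k=\lceil10/\epsilon\rceil$, so that $\rho(1+2/k)\le2+\epsilon$. We build a list of feasible walks and return the best one, whose profit we call $\mathrm{ALG}$.

For every sequence of at most $k$ oriented edges, connect $s$, these edges and $l$ in order by shortest paths, and list the walk if it is feasible. This takes time $n^{O(k)}$. Fix an optimal walk $W^*$. Every set $K$ of at most $k$ of its edges lies on a listed walk, namely the one given by the order and direction of their first traversals in $W^*$. Hence $p(K)\le\mathrm{ALG}$. In particular, we may assume that $W^*$ has more than $k$ distinct edges.

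For the UAOP, add the walk of Lemma 2 to the list. Here $p_{\max}=1\le\mathrm{ALG}/k$, so
$$\mathrm{OPT}\le\rho(1+2/k)\,\mathrm{ALG}\le(2+\epsilon)\,\mathrm{ALG}.$$

For the AOP, number the edges $e_1,\dots,e_m$ by non-increasing profit. For each $i$, apply Lemma 2 with the profits of $e_1,\dots,e_i$ set to zero, and add the resulting walk to the list. Let $K$ consist of the $k$ lowest-numbered edges of $W^*$, and let $e_i$ be the last of them. In the $i$-th modified instance, $W^*$ has profit $\mathrm{OPT}-p(K)$, and every edge has profit at most $p(K)/k\le\mathrm{ALG}/k$. Restoring the original profits can only increase the profit of a walk, so Lemma 2 gives
$$\mathrm{OPT}-p(K)\le\rho(1+2/k)\,\mathrm{ALG}\le(2+\epsilon)\,\mathrm{ALG}.$$
Adding $p(K)\le\mathrm{ALG}$ proves the ratio. The algorithm of Theorem 1(a) is called at most $m$ times, which gives the running time. $\square$

## 5 Directed Graphs and the Mixed Orienteering Problem

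In a directed graph a walk cannot turn back inside an arc. The first step of Lemma 2 is therefore enough to recover the directed bound of [6].

**Corollary 5** ([6]). *The AOP in simple directed graphs with $m$ arcs has a polynomial-time $O(\log^2m/\log\log m)$-approximation algorithm.*

*Proof.* Delete the arcs and nodes that lie on no feasible walk, so that $n\le m+1$, and compute $W_{\max}$ by directed shortest paths. We may assume $p_{\max}>0$, and so $n\ge2$. Scale and subdivide as in Lemma 2, using directed paths. The graph $H$ again has at most $n^5$ nodes, so Theorem 1(c) returns a walk $W'$ with ratio $\rho=O(\log^2m/\log\log m)$.

As there are no excursions, $W'$ corresponds to a feasible walk $W$ in $G$ of profit $\sum_e p_ex_e$. The first two inequalities of (1) still hold, and $1+2m\le n^3=p_{\max}$. Hence $\mathrm{OPT}\le\rho\,(p(W)+p_{\max})$, and the better of $W$ and $W_{\max}$ is a $2\rho$-approximation. $\square$

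In the MOP each node $u$ also carries a profit $p_u\ge0$, earned once if $u$ is visited. The reduction in the next proof is that of [6].

**Corollary 6.** *The MOP in undirected graphs has a $(3+\epsilon)$-approximation algorithm with running time $n^{O(1/\epsilon^2)}$.*

*Proof.* Attach to each node $u$ a new pendant edge of length $0$ and profit $p_u$. A feasible MOP walk can take the pendant edges at all its nodes for free, which gives an AOP walk of the same profit. Conversely, deleting the pendant edges from a feasible AOP walk gives an MOP walk of the same length and at least the same profit. So the two optima agree, and it remains to apply Theorem 4 to the new graph on $2n$ nodes. $\square$
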